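# Sampling from Walk-Based Similarities: A One-Sided Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many similarities between vertices, including personalized PageRank and Katz similarity, are sums of weights of walks. Murai and Yoshida showed that $i$ rounds of power iteration yield a linear-space oracle that samples vertices almost in proportion to any such similarity, with an error that vanishes as $i$ grows. Their proof bounds the distortion of each walk from both sides and then controls how it accumulates over long walks.

In this paper, we give a proof of a few lines that uses only one side. Power iteration is monotone, so the oracle cannot overweight any walk by more than one common factor. Since probabilities sum to one, it cannot underweight much either. The argument applies to the original oracle and to every $i$. It shows that the total variation error is at most the fraction of the weight carried by walks with $i$ or more edges. We also derive a stopping rule, an exact sampler, and the guarantee for one-to-one similarity estimation.

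## CCS CONCEPTS

• **Mathematics of computing** → *Graph algorithms*; *Probabilistic algorithms.*

## KEYWORDS

Walk-based similarity, power iteration, total variation distance

## 1 INTRODUCTION

A common way to measure how closely two vertices of a network are related is to add up the weights of the walks between them. For personalized PageRank (PPR), these weights are probabilities, so the similarity can be estimated by simulation. For Katz similarity [6], the weights leaving a vertex may sum to far more than one, and it is not obvious what to simulate.

Murai and Yoshida [9] resolved this with their *random-walk reduction*. Their main result [9, Theorem 4.1] concerns any walk-based similarity on a graph with $m$ edges. After $i$ rounds of power iteration, which take $O(mi)$ time, an oracle of size $O(m)$ samples a vertex almost in proportion to its similarity from a given source. The error can be made arbitrarily small by increasing $i$. The construction is simple, and the work lies in the error analysis, because a small error is made at every step of a walk of unbounded length.

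In this paper, we show that there is no need to follow this accumulation. All the per-step errors have the same sign, so they can be discarded in a single inequality. The resulting proof uses no tail estimate, spectral argument, or smallness assumption, and it gives an explicit error bound.

We discuss earlier work in Section 2 and fix notation in Section 3. Section 4 reviews the previous proof and states the theorem. **Section 5 contains the whole proof.** Sections 6 and 7 give consequences for algorithms and for similarity estimation, and the proof does not depend on them.

## 2 RELATED WORK

The closest work is [9]. The oracle that we analyze is theirs, and so is the telescoping identity (2) below. Our contribution is the way the error bound is obtained from that identity. We are not aware of another published proof of their theorem.

Turning weights into transition probabilities by means of *exact* total weights is classical. It appears as Doob's $h$-transform [3], as weight pushing for automata [8], and in Boltzmann samplers [5]. The corresponding diagonal scaling is used by Ahmadinejad *et al.* [1] to solve linear systems in M-matrices.

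Inexact values have also been studied. Duchon [4] surveys the precision that Boltzmann samplers need. Bodini, Lumbroso, and Rolin [2] remove the bias by using suitable overestimates and allowing a run to fail. The exact sampler in Section 6.2 is an application of their idea. Wu and Gleich [13] use powers of the weight matrix to build several transition matrices, with a stopping test like the one in Section 6.1.

The principle behind our proof has a precedent in Markov decision processes. The monotonicity technique of Sidford *et al.* [10] maintains a value vector that lies below its own one-step update, so that the associated policy is at least as good as the vector. Our argument can be viewed as a counterpart for sampling, applied to one walk at a time.

## 3 PRELIMINARIES

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ edges. A query at an isolated vertex is answered by that vertex, so we assume that there are none, and hence $n=O(m)$. Inequalities between vectors are entrywise.

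As in [9], operations on real numbers have unit cost. We use the alias method [11, 12]: a distribution on $k$ outcomes can be preprocessed in $O(k)$ time and space so that each sample takes $O(1)$ time.

### 3.1 Walk-based similarity

Fix edge weights $w\colon E\to[0,\infty)$ and termination weights $\tau\colon V\to(0,\infty)$. A walk $W=(v_0,\dots,v_\ell)$ with $\ell\ge 0$ edges has weight

$$w_\tau(W)=\tau(v_\ell)\prod_{j=1}^{\ell}w(v_{j-1}v_j).$$

The similarity $\sigma(u,v)$ is the total weight of the walks from $u$ to $v$. Our only assumption is that all these sums are finite. The similarity $(c,w)$ of [9, Theorem 4.1] is the case $\tau\equiv c$. We write

$$Z(u)=\sum_{v\in V}\sigma(u,v),\qquad \pi(u,v)=\frac{\sigma(u,v)}{Z(u)}.$$

The task is to sample from $\pi(u,\cdot)$ for a queried vertex $u$.

### 3.2 Power iteration

Let $H(u,v)=w(uv)$ for $uv\in E$, and $H(u,v)=0$ otherwise. Power iteration computes $x_0=0$ and $x_i=\tau+Hx_{i-1}$, in $O(m)$ time per round. Thus $x_i(u)=\sum_{j<i}(H^j\tau)(u)$ is the total weight of the walks from $u$ with fewer than $i$ edges. In particular,

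$$0=x_0\le x_1\le x_2\le\cdots\quad\text{and}\quad x_i\to Z. \tag{1}$$

The fraction of the weight not yet counted is

$$\eta_i(u)=1-\frac{x_i(u)}{Z(u)},$$

which decreases to zero.

## 4 PREVIOUS PROOF AND OVERVIEW OF OUR PROOF

### 4.1 Previous proof

Murai and Yoshida first construct a random walk from the exact vector $Z$, and then adapt it to an approximation $\hat c$ of $Z$. Their error analysis has three steps.

1. They show that eventually $\hat c$ and $\tau+H\hat c$ agree entrywise within a factor $1+\kappa$ [9, Proposition 7.2].
2. They group the walks by length. The walks of length $\ell$ are distorted by a factor between $(1+\kappa)^{-\ell}$ and $(1+\kappa)^{\ell}$, and their probability is bounded by a geometric sequence $\lambda^\ell$.
3. Assuming $\lambda(1+\kappa)<1$, they sum over $\ell$ with an inequality for perturbed series to obtain [9, Theorem 7.1]. The proof of that inequality [9, Lemma 7.3] is deferred to a full version.

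The difficulty comes from the two-sided estimate in the first step. Once the factor $(1+\kappa)^\ell$ has appeared, it has to be balanced against the rarity of long walks.

### 4.2 Overview of our proof

By (1), each per-step distortion is at most one, and hence so is their product, however long the walk is. This gives an upper bound on every output probability. An upper bound suffices, because whatever one probability distribution lacks relative to another must appear as an excess elsewhere.

These two observations replace all three steps above. They give the following quantitative form of [9, Theorem 4.1].

**Theorem 4.1.** *For every walk-based similarity and every $i\ge1$, we can construct in $O(mi)$ time an oracle of $O(m)$ space that, given $u\in V$, returns a random vertex. The probability $p_i(u,v)$ that it returns $v$ satisfies*

$$\text{(a)}\ \ (1-\eta_i(u))\,p_i(u,v)\le\pi(u,v),\qquad\quad \text{(b)}\ \ \frac12\sum_{v\in V}|p_i(u,v)-\pi(u,v)|\le\eta_i(u).$$

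*In particular, $p_i(u,v)=0$ whenever $\pi(u,v)=0$, and $p_i(u,v)/\pi(u,v)\to1$ as $i\to\infty$, uniformly over all other pairs.*

## 5 REDUCTION TO RANDOM WALK

**Proof of Theorem 4.1.** Compute $y=x_{i-1}$ and $x=x_i$. The oracle starts at $u$ and repeats the following step, where $v$ is the current vertex:

- with probability $\tau(v)/x(v)$, stop and return $v$;
- with probability $w(vv')\,y(v')/x(v)$, move to the out-neighbor $v'$.

These probabilities sum to one because $x=\tau+Hy$. Computing them and their alias tables takes $O(mi)$ time and $O(m)$ space. Every step stops with probability at least $\min_v\tau(v)/x(v)>0$, so the oracle stops almost surely.

The probability that it follows $W=(v_0,\dots,v_\ell)$, where $v_0=u$, and then stops is

$$\frac{\tau(v_\ell)}{x(v_\ell)}\prod_{j=1}^{\ell}\frac{w(v_{j-1}v_j)\,y(v_j)}{x(v_{j-1})}
=\frac{w_\tau(W)}{x(u)}\prod_{j=1}^{\ell}\frac{y(v_j)}{x(v_j)}. \tag{2}$$

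Since $y\le x$, the last product is at most one. Summing over the walks from $u$ to $v$ gives $p_i(u,v)\le\sigma(u,v)/x(u)$, which is (a).

By (a), $p_i(u,v)-\pi(u,v)\le\eta_i(u)\,p_i(u,v)$. Both $p_i(u,\cdot)$ and $\pi(u,\cdot)$ sum to one, so

$$\frac12\sum_v|p_i(u,v)-\pi(u,v)|=\sum_v\max\{p_i(u,v)-\pi(u,v),\,0\}\le\eta_i(u),$$

which is (b). The last assertion follows because $\eta_i(u)\to0$ and there are finitely many pairs. □

**Remarks.**

1. Identity (2) holds for any $y\ge0$ and $x\ge\tau+Hy$, if the unused probability at each vertex is treated as a *failure*. For $x=y=Z$ there are no failures and the last product equals one. This is the exact reduction of [9, Theorem 5.3].
2. The constant in (b) is optimal for this oracle, for every $i$. Take a directed path with $i$ edges of weight $\beta$ starting at $u$, and let $\tau\equiv1$. Then $p_i(u,u)-\pi(u,u)=\eta_i(u)/x_i(u)$, and $x_i(u)\to1$ as $\beta\to0$.

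## 6 ALGORITHMS

In Section 6.1, we explain how to choose $i$. In Section 6.2, we remove the remaining error by allowing restarts. We use the quantities

$$K=\max_{v\in V}\frac{Z(v)}{\tau(v)},\qquad \theta_i=\max_{v\in V}\frac{(H^i\tau)(v)}{\tau(v)}.$$

Since $H^i\tau=x_{i+1}-x_i$, the number $\theta_i$ can be read off during the iteration, and it tends to zero. Each step of the oracle stops with probability at least $1/K$, so a query takes $O(K)$ expected time.

### 6.1 Number of iterations

**Proposition 6.1.** *For every $u\in V$ and $i\ge1$, we have $\eta_i(u)\le\min\{\theta_i,\ e^{-i/K}\}$.*

**Proof.** First, $Z-x_i=\sum_{j\ge0}H^j(H^i\tau)\le\theta_iZ$. Second, $HZ=Z-\tau\le(1-1/K)Z$, and therefore $Z-x_i=H^iZ\le e^{-i/K}Z$. □

To obtain total variation error at most $\epsilon$, it therefore suffices to stop when $\theta_i\le\epsilon$. If $\tau$ is constant and $H$ is symmetric with spectral radius $\rho$, then $\theta_i\le\|H^i\mathbf 1\|_2\le\sqrt n\,\rho^i$. The undirected Katz instances of [9] have $\rho=1/1.1$, so $O(\log(n/\epsilon))$ rounds suffice for them.

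### 6.2 Exact sampling

The failure mechanism of [2] requires an overestimate of $Z$ that dominates its own update. A sufficiently late iterate provides one when doubled.

**Theorem 6.2.** *If $\theta_i\le1/2$, then we can construct in $O(mi)$ time an oracle of $O(m)$ space that, given $u$, samples exactly from $\pi(u,\cdot)$ in $O(K)$ expected time.*

**Proof.** The vector $h=2x_i$ satisfies $h-Hh=2(\tau-H^i\tau)\ge\tau$. Run the process of Section 5 with $x=y=h$, restarting from $u$ after each failure. Since $h\le2Z$, a trial takes at most $2K$ steps in expectation.

By (2), a trial returns $v$ with probability $\sigma(u,v)/h(u)$. It thus succeeds with probability $Z(u)/h(u)\ge1/2$, and its output conditioned on success has distribution $\pi(u,\cdot)$. □

## 7 ERROR ANALYSIS

In this section, we return to the oracle of Section 5. We give an explicit relative error bound and then recover the estimation guarantee of [9, Theorem 7.4].

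### 7.1 Relative error of a single probability

Theorem 4.1(a) already bounds $p_i(u,v)/\pi(u,v)$ from above. For a lower bound, note that each factor $y(v_j)/x(v_j)$ in (2) lies in $[0,1]$ and is at least $1-\theta$, where $\theta=\theta_{i-1}$. The product is therefore at least $1-L\theta$ for walks with fewer than $L$ edges. The other walks from $u$ have total weight $\eta_L(u)Z(u)$. Using $x\le Z$, we obtain

$$p_i(u,v)\ge(1-L\theta)\,\pi(u,v)-\eta_L(u)\qquad\text{for every }L\ge1.$$

If $0<\theta<1$ and $\pi(u,v)>0$, take $L=\lceil K\ln(1/(\theta\,\pi(u,v)))\rceil$. Proposition 6.1 then gives $p_i(u,v)/\pi(u,v)\ge1-(L+1)\theta$. This takes the place of the intermediate estimate [9, Theorem 7.1], whose relative error also grows logarithmically as the similarity becomes small.

### 7.2 Similarity estimation

Let $\epsilon,\delta,q\in(0,1)$. A random number $\hat\sigma$ is an *$(\epsilon,\delta,q)$-estimation* of $\sigma(s,t)$ if, whenever $\sigma(s,t)\ge\delta$, we have $|\hat\sigma-\sigma(s,t)|<\epsilon\,\sigma(s,t)$ with probability at least $1-q$.

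The estimator of [9] extends BiPPR [7]. It first uses pushes to compute a number $A\ge0$ and residual vectors $a,b\ge0$ such that

$$\sigma(s,t)=A+\sum_{u,v\in V}a(u)\,\sigma(u,v)\,b(v). \tag{3}$$

For $\tau\equiv c$, we start with $A=0$ and the indicator vectors $a=e_s$ and $b=e_t$. There are two operations.

- A *forward push* at $v$ adds $c\,a(v)b(v)$ to $A$ and adds $a(v)(H^\top e_v-e_v)$ to $a$.
- A *backward push* at $v$ adds $c\,a(v)b(v)$ to $A$ and adds $b(v)(He_v-e_v)$ to $b$.

Both preserve (3), because $\sigma=cI+H\sigma=cI+\sigma H$ as matrices. We use only (3), so the order and number of the pushes do not matter.

Let $\hat c>0$ approximate $Z$, and let $p(u,v)$ be the output probabilities of the process of Section 5 with $y=\hat c$ and $x=\tau+H\hat c$. Given $\gamma>0$, choose a positive $M\ge\gamma\max_vb(v)/\delta$. From each $u$ with $a(u)>0$, draw $N_u=\lceil Ma(u)\hat c(u)\rceil$ fresh independent samples $V_{u,1},\dots,V_{u,N_u}$. Return

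$$\hat\sigma=A+\sum_{u:\,a(u)>0}\ \sum_{k=1}^{N_u}\frac{a(u)\hat c(u)}{N_u}\,b(V_{u,k}). \tag{4}$$

This is the estimator described in [9, Section 6.3], where $M$ is $N_0/\hat c(s)$.

**Theorem 7.1.** *Suppose that $\hat c=x_{i-1}$ for a sufficiently large $i$. More generally, suppose that $\hat c$ and $\tau+H\hat c$ agree entrywise within a factor $1+\kappa$ for a sufficiently small $\kappa$. If $\gamma\ge7\epsilon^{-2}\ln(2/q)$, then (4) is an $(\epsilon,\delta,q)$-estimation of $\sigma(s,t)$. The required $i$ and $\kappa$ depend only on $\epsilon$ and the weighted graph.*

We use Bernstein's inequality in the following form. If $Y$ is a sum of independent random variables in $[0,R]$ and $\mu=\mathrm E[Y]$, then for every $d>0$,

$$\Pr[|Y-\mu|\ge d]\le2\exp\left(-\frac{d^2}{2R(\mu+d/3)}\right).$$

**Proof.** We first show that

$$|\hat c(u)\,p(u,v)-\sigma(u,v)|\le\frac\epsilon3\,\sigma(u,v)\qquad\text{for all }u,v\in V. \tag{5}$$

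For $\hat c=x_{i-1}$, this follows from Theorem 4.1 and (1). For a general $\hat c$, identity (2) places $\hat c(u)p(u,v)$ between $f(1/(1+\kappa))$ and $f(1+\kappa)$, where

$$f(z)=\sum_{\ell\ge0}z^{\ell+1}H^\ell(u,v)\,\tau(v).$$

The coefficient of $z^{\ell+1}$ is at most $(H^\ell Z)(u)\le e^{-\ell/K}Z(u)$, so $f$ is continuous near $z=1$. Also, $f(1)=\sigma(u,v)$, and $f$ vanishes identically if $\sigma(u,v)=0$. As there are finitely many pairs, (5) holds for all small $\kappa$.

Now write $S=\sigma(s,t)\ge\delta$, and condition on the outcome of the pushes. The variable $Y=\hat\sigma-A$ is a sum of independent terms in $[0,\delta/\gamma]$. By (3) and (5), its mean $\mu$ satisfies $|A+\mu-S|\le\epsilon S/3$, and hence $\mu\le4S/3$. Bernstein's inequality with $d=2\epsilon S/3$ gives

$$\Pr[|\hat\sigma-S|\ge\epsilon S]\le2\exp\left(-\frac{4\epsilon^2S^2/9}{2(\delta/\gamma)(14S/9)}\right)\le2e^{-\gamma\epsilon^2/7}\le q.\qquad\square$$

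## 8 CONCLUSION

We gave a short proof of the sampling theorem of Murai and Yoshida. Beyond the telescoping identity for the probability of a walk, it uses only that the power iterates increase to their limit and that probabilities sum to one. It applies to the original oracle after any number of iterations, and it bounds the sampling error by the relative error of the power iteration itself.
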